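\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Local exact controllability and minimal time for the Schr\"odinger equation with a polarizability term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a quantum particle near its ground state, driven by one weak field through a dipolar term and a polarizability term. On an interval, we assume that the two terms together couple the ground state to the $k$-th level at the rate $k^{-3}$; the dipole alone may miss infinitely many levels. We determine the minimal time for local exact controllability in higher Sobolev norms, up to a global phase and with a field energy proportional to the displacement. This time is zero if and only if the dipole misses no level. Without dipole, the threshold holds for all fields of small energy and is a spectral invariant: it is the shortest length of an interval carrying a probability measure whose Fourier transform vanishes at all transition frequencies from the ground state. On a closed manifold of dimension $d$, with simple spectrum and nonzero couplings, the same extremal problem gives the minimal time for the local control of $N$ levels by on--off fields of small area. This time is bounded in $N$ if $d\leq 2$, and of order $N^{1-2/d}$ if $d\geq 3$.
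\end{abstract}

\section{INTRODUCTION}

\subsection{Control of quantum systems by weak fields}

A quantum particle confined to a region $\Omega$ is represented at each time by a unit vector $\psi$ of $L^2(\Omega,\C)$. An electric field of amplitude $u(t)\in\R$ acts through the permanent dipole and through the dipole that the field itself induces. This leads to the equation
\begin{equation}\label{eq:main}
\ii\frac{\partial\psi}{\partial t}=(-\Delta+V(x))\psi+u(t)W_1(x)\psi+u^2(t)W_2(x)\psi .
\end{equation}
The polarizability $W_2$ matters most when the dipole $W_1$ fails to act. In a symmetric well, parity forbids the dipolar transition from the ground state to every second level. For a non-resonant laser with envelope $u$, the usual model has $W_1=0$, see \cite{LTTS}.

Finite dimensional versions of \eqref{eq:main} were studied in \cite{CGLT}. Approximate controllability of \eqref{eq:main} is due to Morancey \cite{Mor} and to Boussa\"id, Caponigro and Chambrion \cite{BCC}. The latter use controls with two values, which also give exact controllability of finitely many components \cite{BCC2}. Morancey and Nersesyan \cite{MN} proved global exact controllability on an interval for a generic $W_2$, in large time and with fields that are not small. The existence and the estimation of a minimal control time are raised as an open problem at the end of \cite{BCC}. We address this problem for weak fields and for targets close to the ground state.

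This regime has been studied in depth when $W_2=0$. Beauchard and Laurent \cite{BL} proved local exact controllability in any time when the dipole couples the ground state to the $k$-th level at the rate $k^{-3}$. When some levels are missed, controllability may still hold in large time \cite{Bea,BM} and fail in small time \cite{Cor,BM}; these works do not identify the threshold. In some cases, a lost direction is recovered in small time by a cubic term \cite{Bou} or by several controls \cite{Ghe}. Infinitely many directions are recovered at second order in \cite{BMar}, for parabolic equations with a specially designed nonlinearity. The recent small-time global results \cite{BP,Ner} belong to another regime, since they use several controls of unbounded size.

Our main result gives local exact controllability of \eqref{eq:main} for an arbitrary dipole, together with the exact threshold in time. The linearized system may have infinite codimension, and its range need not be closed. The threshold is the duration of the shortest pulse that leaves no trace on the system at leading order, in a sense made precise below.

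The proof belongs to the power series method of Coron and Cr\'epeau \cite{CC}. It uses the principle that a regular zero of the quadratic term implies openness \cite[Chapter 20]{AS}. The main work is to construct such a zero, with infinitely many constraints and without losing any time. That a sign constraint creates a waiting time is classical for linear systems \cite{SY,LTZ}.

\subsection{Framework and notations}

\begin{assumption}\label{ass:1}
$\Omega$ is either the interval $(0,1)$ with Dirichlet conditions or a closed connected smooth Riemannian manifold. The functions $V,W_1,W_2$ are real, measurable and bounded. The eigenvalues $\lambda_1<\lambda_2<\cdots$ of $A=-\Delta+V$ are simple.
\end{assumption}

Simplicity is automatic on the interval. Let $(\phi_k)_{k\geq1}$ be a Hilbert basis of real eigenfunctions. The product $\langle\cdot,\cdot\rangle$ is linear in its second argument. We set
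$$
b_k=\langle\phi_k,W_1\phi_1\rangle,\qquad c_k=\langle\phi_k,W_2\phi_1\rangle,\qquad \K=\{k\geq2\mid b_k=0\},
$$
and we call the levels in $\K$ \emph{forbidden}. Adding constants to $V$ and $W_1$ only changes the global phase of the solutions. We therefore assume throughout that
$$
\lambda_1=0,\qquad b_1=0 .
$$

\begin{assumption}\label{ass:2}
$\Omega=(0,1)$, the functions $V\in H^1(0,1)$ and $W_1,W_2\in H^3(0,1)$ are real, and
$$
\inf_{k\geq2}k^3(|b_k|+|c_k|)>0 .
$$
\end{assumption}

For such potentials $b_k$ and $c_k$ are always $O(k^{-3})$. Thus Assumption~\ref{ass:2} is the condition of \cite{BL} for the system in which $u$ and $u^2$ would be independent controls. It holds for every $W_1$ when $V$ is constant and $W_2=x^2$. On the interval, we endow $X^s=D(A^{s/2})$ with the norm $\|\psi\|_s^2=\sum_k k^{2s}|\langle\phi_k,\psi\rangle|^2$. For smooth $V$ and integer $s$, it is equivalent to the Sobolev $H^s$ norm.

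Controls are real valued and are extended by zero outside their interval of definition. The Fourier transform of a function or of a measure is $\hat f(\lambda)=\int e^{\ii\lambda t}f(t)\dd t$. For $u\in L^2(0,T)$, let $\Upsilon^u_T$ be the propagator of \eqref{eq:main} from time $0$ to time $T$. With $W_j(t)=e^{\ii tA}W_je^{-\ii tA}$, the Dyson series reads
\begin{align}
e^{\ii TA}\Upsilon_T^u\phi_1&=\phi_1+\sum_{p\geq1}\ \sum_{j\in\{1,2\}^p}D_j(u^{j_1},\dots,u^{j_p}),\label{eq:dyson}\\
D_j(f_1,\dots,f_p)&=(-\ii)^p\int_{t_1>\dots>t_p}f_1(t_1)\cdots f_p(t_p)\,W_{j_1}(t_1)\cdots W_{j_p}(t_p)\phi_1\dd t_1\cdots\mathrm{d}t_p .\nonumber
\end{align}
For small $u$, the final state is determined up to a phase by the numbers
$$
Z_k(u)=\ii\, e^{\ii\lambda_kT}\,\frac{\langle\phi_k,\Upsilon^u_T\phi_1\rangle}{\langle\phi_1,\Upsilon^u_T\phi_1\rangle},\qquad k\geq2 .
$$
Let $q_k(f,g)=\ii\langle\phi_k,D_{11}(f,g)\rangle$. Since $b_1=0$, the denominator above is $1+O(\|u\|_{L^2}^2)$. Hence, for fixed $T$,
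\begin{equation}\label{eq:expansion}
Z_k(u)=b_k\hat u(\lambda_k)+Q_k(u)+O(\|u\|_{L^2}^3),\qquad Q_k(u)=c_k\widehat{u^2}(\lambda_k)+q_k(u,u).
\end{equation}

A fast oscillation added to $u$ increases the local mean of $u^2$ without changing that of $u$. In the next definition, the measure $w$ records this extra intensity.

\begin{definition}\label{def:dark}
A \emph{dark pulse of duration $T$} is a pair $(u,w)\neq(0,0)$, where $u\in L^2(\R,\R)$ and the finite nonnegative measure $w$ are supported in a common closed interval of length $T$, such that
\begin{equation}\label{eq:dark}
b_k\hat u(\lambda_k)=0\ \text{ for all }k\geq2,\qquad Q_k(u)+c_k\hat w(\lambda_k)=0\ \text{ for all }k\in\K .
\end{equation}
It is \emph{strict} if $w$ dominates a positive multiple of the Lebesgue measure on some nonempty open interval. We denote by $T_0$ the infimum of the durations of dark pulses, and by $T_*$ the infimum of the durations of strict dark pulses.
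\end{definition}

\begin{definition}
For $\Lambda\subset(0,\infty)$, let $\tau(\Lambda)\in[0,\infty]$ be the infimum of the $T>0$ for which some probability measure $\mu$ on $[0,T]$ satisfies $\hat\mu=0$ on $\Lambda$. We write
$$
\tau_\K=\tau(\{\lambda_k\mid k\in\K\}),\qquad \tau_N=\tau(\{\lambda_2,\dots,\lambda_N\}).
$$
\end{definition}

\begin{remark}
The words ``dark pulse'' are borrowed from two-photon spectroscopy \cite{MS}. The problem defining $\tau(\Lambda)$ is dual to the search for long intervals on which a real trigonometric sum with frequencies in $\Lambda$ stays positive. Such questions were studied by Logan \cite{Log} and by Kozma and Oravecz \cite{KO}.
\end{remark}

\subsection{Main results}

\begin{thm}\label{th:main}
Let Assumption~\ref{ass:2} hold and let $T>0$.
\begin{enumerate}
\item If $T>T_*$, then for every integer $n\geq1$ there exist $\eta,C>0$ with the following property. For every unit vector $\psi_1$ of $L^2(0,1)$ that belongs to $X^{2n+3}$ and satisfies $\|\psi_1-\phi_1\|_{2n+3}<\eta$, there exist $u\in H^n_0(0,T)$ and $\theta\in\R$ such that
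$$
\Upsilon^u_T\phi_1=e^{\ii\theta}\psi_1,\qquad \|u\|_{H^n}^2\leq C\|\psi_1-\phi_1\|_{2n+3}.
$$
\item If $T<T_*$, there exists $\xi\in\bigcap_sX^s$, orthogonal to $\phi_1$, with the following property. If $\varepsilon_l\downarrow0$, $u_l\in L^2(0,T)$, $\theta_l\in\R$ and
$$
\|\Upsilon_T^{u_l}\phi_1-e^{\ii\theta_l}(\phi_1+\varepsilon_l\xi)\|_{L^2}=o(\varepsilon_l),
$$
then $\|u_l\|_{L^2}^2/\varepsilon_l\to\infty$.
\item If $T<T_0$, there exist $N\geq2$ and $\eta,C>0$ such that
$$
\|u\|_{L^2}^2\leq C\sum_{k=2}^N|Z_k(u)|\qquad\text{whenever }\|u\|_{L^2(0,T)}<\eta .
$$
In particular, these controls can neither reach nor approach, even up to a phase, any of the states $\cos(\varepsilon)\phi_1+\sin(\varepsilon)\phi_{N+1}$ with $0<\varepsilon<\pi/2$.
\end{enumerate}
\end{thm}

By the first two items, $T_*$ is the minimal time for local exact controllability with a field energy $\|u\|_{L^2}^2$ proportional to the displacement. It does not depend on $n$. If one only asks that the field be small, the minimal time lies in $[T_0,T_*]$. The next result estimates these two times and gives cases where they agree.

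\begin{thm}\label{th:value}
Let Assumption~\ref{ass:2} hold. If $\K=\emptyset$, then $T_0=T_*=0$. Otherwise,
\begin{equation}\label{eq:bounds}
0<\sup_{k\in\K}\left(\frac{\lambda_k}{\pi}+\frac{\|W_1\|_{L^\infty}^2}{2|c_k|}\right)^{-1}\leq T_0\leq T_*\leq\tau_\K\leq\pi\sum_{k\in\K}\frac1{\lambda_k}<\infty .
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item If $W_1=0$, then $T_0=T_*=\tau(\{\lambda_k\mid k\geq2\})$, whatever $W_2$ is.
\item If $W_2$ is replaced with $\gamma W_2$, then $T_0$ and $T_*$ tend to $\tau_\K$ as $\gamma\to+\infty$.
\item If $W_2$ is replaced with $\gamma W_2$ and $\K$ is finite, then $T_0=T_*$ for all $\gamma>0$ outside an at most countable set.
\end{enumerate}
\end{thm}

In particular, when no $b_k$ with $k\geq2$ vanishes, the polarizability gives controllability in every time, however fast the $b_k$ decay. Our last result concerns the controls of \cite{BCC}, in any dimension and for non-regular potentials. An \emph{on--off control} is a piecewise constant function from $[0,T]$ to $\{0,\delta\}$.

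\begin{thm}\label{th:onoff}
Let Assumption~\ref{ass:1} hold. Let $N\geq2$ and $\delta>0$ be such that $b_k+\delta c_k\neq0$ for $2\leq k\leq N$, and set $Z^{(N)}=(Z_2,\dots,Z_N)$.
\begin{enumerate}
\item If $T>\tau_N$, there exists $C$ such that every small enough $z\in\C^{N-1}$ equals $Z^{(N)}(u)$ for an on--off control with $\|u\|_{L^1}\leq C|z|$.
\item If $0<T<\tau_N$, there exist $\eta>0$ and a real linear form $\varphi$ on $\C^{N-1}$ such that $\varphi(Z^{(N)}(u))\geq\|u\|_{L^1}$ for every on--off control with $\|u\|_{L^1}<\eta$.
\item Let $d=\dim\Omega$. If $d\leq2$, the nondecreasing sequence $(\tau_N)$ has a finite limit, which is at least $\mathrm{Area}(\Omega)/2$ when $d=2$. If $d\geq3$, there exists $C$, independent of $N$, such that
$$
C^{-1}N^{1-2/d}\leq\tau_N\leq CN^{1-2/d}.
$$
\end{enumerate}
\end{thm}

Suppose that $d\geq3$ and that $b_k+\delta c_k\neq0$ for all $k\geq2$. Then, for every $T$, item 2 applies with some $N$. Hence on--off controls of small area do not give local controllability of the whole state in any fixed time.

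\subsection{Content of the paper}

Section~\ref{sec:finite} deals with the quantity $\tau$ and contains the proof of Theorem~\ref{th:onoff}. Section~\ref{sec:infinite} is devoted to the interval. After some estimates (Sections~\ref{sec:moments} and \ref{sec:estimates}), we prove the negative statements of Theorem~\ref{th:main} (Section~\ref{sec:obstructions}). We then show that the quadratic term has a dense range in any time larger than $T_*$ (Section~\ref{sec:density}), and a regular point in any positive time (Section~\ref{sec:regular}). These two facts give exact controllability (Section~\ref{sec:exact}). Theorem~\ref{th:value} is proved in Section~\ref{sec:value}, and Section~\ref{sec:examples} applies the results to the square well.

\section{FINITE DIMENSIONAL AND PRELIMINARY RESULTS}\label{sec:finite}

\subsection{An extremal problem}

The upper bound in the next lemma is the dual form of the bound of \cite{KO}.

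\begin{lemma}\label{lem:tau}
Let $\Lambda,\Lambda'$ be countable subsets of $(0,\infty)$. Then $\tau(\Lambda\cup\Lambda')\leq\tau(\Lambda)+\tau(\Lambda')$ and, for every $R>0$,
\begin{equation}\label{eq:tau}
\frac{2\pi}{R}\sum_{\lambda\in\Lambda,\ \lambda\leq R}\log\frac R\lambda\ \leq\ \tau(\Lambda)\ \leq\ \pi\sum_{\lambda\in\Lambda}\frac1\lambda .
\end{equation}
If an open interval $J$ has length $|J|>\tau(\Lambda)$, there exists a nonzero $w\geq0$ in $C_c^\infty(J)$ with $\hat w=0$ on $\Lambda$.
\end{lemma}

\begin{proof}
Subadditivity follows by convolving measures, and the last statement by mollifying. For the upper bound, take the convolution over $\lambda\in\Lambda$ of the uniform probabilities on $\{0,\pi/\lambda\}$; it converges when the sum is finite. For the lower bound, translate an admissible $\mu$ to $[-T/2,T/2]$. Then $\hat\mu$ is entire, $\hat\mu(0)=1$, $|\hat\mu(z)|\leq e^{T|\Im z|/2}$, and $\hat\mu$ vanishes on $\pm\Lambda$. Jensen's formula gives $2\sum_{\lambda\leq R}\log(R/\lambda)\leq TR/\pi$.
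\end{proof}

On a surface, the series $\sum1/\lambda_k$ diverges. We replace the upper bound in \eqref{eq:tau} with a multiplier construction in the spirit of \cite{BeuM}, arranged so as to preserve positivity.

\begin{lemma}\label{lem:surface}
Let $\Lambda\subset(0,\infty)$ be such that $m(t)=\#(\Lambda\cap(0,t])$ is finite and equals $\varrho t+O(t^{1/2})$ as $t\to\infty$, with $\varrho>0$. Then $\tau(\Lambda)<\infty$.
\end{lemma}

\begin{proof}
Let $G(z)=\prod_{\lambda\in\Lambda}(1-z^2/\lambda^2)$. For $z=x+\ii y$ with $y\neq0$, an integration by parts gives
\begin{equation}\label{eq:G}
\log|G(z)|=\Re\int_0^\infty\frac{2z^2\,m(t)}{t(z^2-t^2)}\dd t=\pi\varrho|y|+O\Big(|z|^{1/2}\log\frac{2|z|}{|y|}\Big).
\end{equation}
The main term comes from $\varrho t$. The error is estimated by splitting the integral at $|z|/2$ and $2|z|$. Since the zeros of $G$ are real, $|G(x+\ii y)|$ increases with $|y|$. Hence $\log|G(z)|\leq\pi\varrho|y|+C(1+|z|)^{2/3}$ on $\C$.

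Fix a Gevrey function $\chi\geq0$, supported in $[-1,1]$, with $\chi(0)>0$, $\hat\chi(0)=1$ and $|\hat\chi(z)|\leq Ce^{|\Im z|-|z|^{3/4}}$. For $|\Im\zeta|\leq1$, define $g_\zeta$ by
$$
\hat g_\zeta(z)=\frac{G(\zeta)-G(z)}{\zeta-z}\,\hat\chi(z-\zeta).
$$
This entire function has exponential type at most $\pi\varrho+1$. By Cauchy's estimate for $G'$, its $L^1(\R)$ and $L^2(\R)$ norms are at most $Ce^{C|\zeta|^{2/3}}$. By the Paley--Wiener theorem, $g_\zeta$ is supported in $I=[-\pi\varrho-1,\pi\varrho+1]$, and $\|g_\zeta\|_{L^\infty}\leq Ce^{C|\zeta|^{2/3}}$.

For $L\geq1$, let $\chi_L(t)=\chi(t/L)$. Let $\Gamma_L$ be the oriented boundary of $\{|\Re\zeta|\geq\frac12\min\Lambda,\ |\Im\zeta|\leq1/L\}$, and set
$$
g=\frac1{2\pi\ii}\int_{\Gamma_L}\frac{\hat\chi_L(\zeta)}{G(\zeta)}\,g_\zeta\dd\zeta .
$$
On the two vertical segments of $\Gamma_L$, $|G|$ is bounded below uniformly in $L$. On the horizontal parts, \eqref{eq:G} gives $1/|G(\zeta)|\leq e^{C|L\zeta|^{2/3}}$. Therefore
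$$
\|g\|_{L^\infty}\leq CL\int_{\Gamma_L}e^{C|L\zeta|^{2/3}-|L\zeta|^{3/4}}|\mathrm{d}\zeta|\longrightarrow0\qquad\text{as }L\to\infty .
$$
For $z\in\pm\Lambda$ we have $G(z)=0$, and Cauchy's formula gives $\hat g(z)=\hat\chi_L(z)$. So the Fourier transform of $\chi_L-\Re g$ vanishes on $\Lambda$. For large $L$, this compactly supported function is nonnegative and nonzero, because $g$ is supported in $I$ and $\chi_L\to\chi(0)$ uniformly on $I$.
\end{proof}

\subsection{On--off control of finitely many levels}

\begin{proof}[Proof of Theorem~\ref{th:onoff}]
As observed in \cite{BCC}, an on--off control satisfies $u^2=\delta u$. Hence \eqref{eq:dyson} gives
\begin{equation}\label{eq:onoff}
Z_k(u)=(b_k+\delta c_k)\hat u(\lambda_k)+O(\|u\|_{L^1}^2).
\end{equation}
Let $\Gamma(t)=(e^{\ii\lambda_kt})_{2\leq k\leq N}$. If $T<\tau_N$, the compact convex hull of $\Gamma([0,T])$ does not contain $0$. Some real linear form is then at least $2$ on it. Since $u\geq0$, item 2 follows from \eqref{eq:onoff}.

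Let $T>\tau_N$, and let $w\in C_c^\infty(0,T)$ be given by Lemma~\ref{lem:tau}. If a real linear form is nonnegative on $\Gamma((0,T))$, integration against $w$ shows that it vanishes on an arc of $\Gamma$. It is then zero, by linear independence of the functions $\cos\lambda_kt$ and $\sin\lambda_kt$. So $\Gamma((0,T))$ generates $\C^{N-1}$ as a convex cone.

Write the vectors of a real basis, and their opposites, as nonnegative combinations of points of this curve. We obtain distinct times $t_1,\dots,t_p\in(0,T)$ and continuous functions $0\leq s_i(y)\leq C|y|$ such that $\sum_is_i(y)\Gamma(t_i)=y$ for all $y\in\C^{N-1}$. For small $y$, let $u_y$ equal $\delta$ on $\bigcup_i[t_i,t_i+s_i(y))$ and $0$ elsewhere. The map
$$
Y(y)=\Big(\frac{Z_k(u_y)}{\delta(b_k+\delta c_k)}\Big)_{2\leq k\leq N}
$$
is continuous, and $Y(y)=y+O(|y|^2)$. For small $y_0$, Brouwer's theorem applied to $y\mapsto y_0+y-Y(y)$ gives a solution of $Y(y)=y_0$ with $|y|\leq2|y_0|$. This proves item 1.

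Weyl's law \cite{Hor} states that $\#\{k\mid\lambda_k\leq t\}=\varrho t^{d/2}+O(t^{(d-1)/2})$ with $\varrho>0$, and $\varrho=\mathrm{Area}(\Omega)/4\pi$ when $d=2$. It extends to bounded $V$ by the min-max principle. In particular, $\lambda_k$ is comparable to $k^{2/d}$ for $k\geq2$. The upper bounds of item 3 follow from \eqref{eq:tau} when $d\neq2$, and from Lemma~\ref{lem:surface} when $d=2$.

Taking $R=e\lambda_N$ in \eqref{eq:tau} gives $\tau_N\geq2\pi(N-1)/(e\lambda_N)$, which is the lower bound for $d\geq3$. For $d=2$, take $R=\lambda_N$ and let $m$ be the counting function of $(\lambda_k)_{k\geq2}$. Then
$$
\tau_N\geq\frac{2\pi}{R}\int_0^R\frac{m(t)}t\dd t\longrightarrow2\pi\varrho=\frac{\mathrm{Area}(\Omega)}2 .\qedhere
$$
\end{proof}

\section{INFINITE DIMENSIONAL SYSTEMS}\label{sec:infinite}

In this section Assumption~\ref{ass:2} holds, $n\geq1$ is a fixed integer, and $J$ denotes a bounded open interval. We use the classical estimates $\lambda_k=\pi^2k^2+O(1)$ and $\|\phi_k'\|_{L^\infty}=O(k)$, see \cite{PT}. Since the eigenvalues are simple, the first one implies
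\begin{equation}\label{eq:gap}
|\lambda_k-\lambda_l|\geq C^{-1}|k^2-l^2|\qquad\text{for all }k,l\geq1.
\end{equation}

\subsection{Moment problems}\label{sec:moments}

Let $\ell^2_n$ be the space of complex sequences $(z_k)_{k\geq2}$ with norm $(\sum\lambda_k^{2n}|z_k|^2)^{1/2}$, regarded as a real Hilbert space. It embeds in $\ell^1$. Sequences indexed by a subset are extended by zero. For a real $\chi\in C_c^\infty(J)$, set
$$
\M f=(\hat f(\lambda_k))_{k\geq2},\qquad R_\chi z(t)=2\chi(t)\,\Re\sum_{k\geq2}z_ke^{-\ii\lambda_kt},\qquad \kappa_J=|J|^{1/4}+|J|^{1/2}.
$$
The following variant of the Ingham--Haraux inequality \cite{Har} contains the precise bounds that we need.

\begin{lemma}\label{lem:moment}
\begin{enumerate}
\item There exists $C$, independent of $J$ and $\chi$, such that
$$
\|\M f\|_{\ell^2}\leq C\kappa_J\|f\|_{L^2(J,\C)},\qquad\|R_\chi z\|_{L^2}\leq C\kappa_J\|\chi\|_{L^\infty}\|z\|_{\ell^2}.
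$$
The operators $\M:H^n_0(J)\to\ell^2_n$ and $R_\chi:\ell^2_n\to H^n_0(J)$ are bounded.
\item The operator $\M R_\chi-\hat\chi(0)\,\mathrm{Id}$ is bounded from $\ell^\infty$ to $\ell^2_p$ for every $p$. In particular it is compact on $\ell^2_n$.
\item $\M$ has a bounded right inverse $S_J:\ell^2_n\to H^n_0(J,\R)$ such that $\|S_Jz\|_{L^\infty}\leq C_J\|z\|_{\ell^1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Majorize $\mathbf 1_J$ by a smooth function whose Fourier transform is bounded by $C|J|(1+|J||\lambda|)^{-2}$. By \eqref{eq:gap} and Schur's test,
$$
\int_J\Big|\sum_kz_ke^{-\ii\lambda_kt}\Big|^2\dd t\leq C\|z\|_{\ell^2}^2\sum_{p\geq0}\frac{|J|}{(1+|J|p^2)^2}\leq C\kappa_J^2\|z\|^2_{\ell^2}.
$$
This gives the bound on $R_\chi$, and the bound on $\M$ by duality. The $H^n$ bounds follow by differentiation.

For item 2, we have
$$
(\M R_\chi z)_l-\hat\chi(0)z_l=\sum_{k\neq l}\hat\chi(\lambda_l-\lambda_k)z_k+\sum_k\hat\chi(\lambda_l+\lambda_k)\bar z_k .
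$$
By \eqref{eq:gap}, all these coefficients are $O((k+l)^{-p})$ for every $p$.

For item 3, choose $\chi$ with $\hat\chi(0)=1$. By item 2, $\M(H^n_0(J,\R))$ is closed and has finite codimension. Let us show that it is dense. Fix $k\geq2$. If $N\geq k$ is large, Lemma~\ref{lem:tau} gives a nonzero $w\geq0$ in $C_c^\infty(J)$, supported in an interval shorter than $\pi/\lambda_k$, with $\hat w(\lambda_l)=0$ for all $l>N$. The size of the support forces $\hat w(\lambda_k)\neq0$. As $(\alpha,\beta)$ ranges over $\R^2$, the functions
$$
f=(\alpha+\beta\partial_t)\prod_{2\leq l\leq N,\ l\neq k}(\partial_t^2+\lambda_l^2)\,w
$$
give every complex value to $\hat f(\lambda_k)$, and all the other components of $\M f$ vanish. So $\M$ is onto and has a bounded right inverse $S$. The operator $S_J=R_\chi+S(\mathrm{Id}-\M R_\chi)$ has the required properties, by item 2 and the embedding $H^n\subset L^\infty$.
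\end{proof}

\subsection{Estimates for the Dyson series}\label{sec:estimates}

Since $A\phi_1=0$, a change of variables gives, for every $\sigma\in\R$,
\begin{equation}\label{eq:shift}
e^{\ii\sigma A}D_j(f_1,\dots,f_p)=D_j(f_1(\cdot-\sigma),\dots,f_p(\cdot-\sigma)).
\end{equation}
In particular, translates of dark pulses are dark. For compactly supported $H^1$ functions, differentiating in $\sigma$ gives
\begin{equation}\label{eq:leibniz}
AD_j(f_1,\dots,f_p)=\ii\sum_{l=1}^pD_j(f_1,\dots,f_l',\dots,f_p).
\end{equation}
We say that $f$ \emph{precedes} $g$ if they are supported in $(-\infty,t_0]$ and $[t_0,\infty)$ respectively, for some $t_0$. In this case $D_{11}(f,g)=0$ and $D_{11}(g,f)=-\ii\int g(t)W_1(t)D_1(f)\dd t$. Therefore
\begin{equation}\label{eq:additive}
f\text{ precedes }g\text{ and }D_1(f)=0\quad\Longrightarrow\quad fg=0\text{ and }q_k(f,g)=q_k(g,f)=0\text{ for all }k.
\end{equation}
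Notice that $D_1(u)=0$ is exactly the first condition in \eqref{eq:dark}.

The next lemma rests on the smoothing effect discovered in \cite{BL}. We need to follow its dependence on $|J|$.

\begin{lemma}\label{lem:smoothing}
There exists $C$, independent of $J$ and $p$, such that, for $f_1,\dots,f_p\in L^2(J,\C)$,
\begin{equation}\label{eq:smoothing}
\|D_j(f_1,\dots,f_p)\|_3\leq(C\kappa_J)^p\prod_l\|f_l\|_{L^2}.
\end{equation}
The map $u\mapsto(k^3Z_k(u))_{k\geq2}$ is analytic from a neighborhood of $0$ in $H_0^n(0,T)$ to $\ell^2_n$. Its terms of degree one and two are given by \eqref{eq:expansion}.
\end{lemma}

\begin{proof}
Let $Y=H^3\cap H^1_0(0,1)$. The space $X^3=\{F\in Y\mid F''(0)=F''(1)=0\}$ has codimension two in $Y$, and each $W_j$ is bounded from $X^3$ to $Y$. For $F\in Y$ and $G=AF\in H^1$, we have
$$
\lambda_k^2\langle\phi_k,F\rangle=\int_0^1(\phi_k'G'+V\phi_kG)\dd x-[\phi_k'G]_0^1=O(k).
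$$
Hence $\langle\phi_k,F\rangle=O(k^{-3})$.

Fix a basis $F_1,F_2$ of a complement of $X^3$ in $Y$. Decompose $F\in L^2(J,Y)$ as $F_0(s)+\alpha_1(s)F_1+\alpha_2(s)F_2$, with $F_0\in L^2(J,X^3)$. Apply the Cauchy--Schwarz inequality to $F_0$, and item 1 of Lemma~\ref{lem:moment} to $\alpha_i\mathbf 1_{(-\infty,t)}$. This gives
$$
\sup_t\Big\|\int_{-\infty}^te^{\ii sA}F(s)\dd s\Big\|_3\leq C\kappa_J\|F\|_{L^2(J,Y)}.
$$
Iterating this estimate proves \eqref{eq:smoothing}. Applying \eqref{eq:leibniz} $n$ times, we obtain, for $f_l\in H^n_0(J)$,
$$
\|D_j(f_1,\dots,f_p)\|_{2n+3}\leq C_np^n(C\kappa_J)^p\prod_l\|f_l\|_{H^n}.
$$
Since $H^n_0(0,T)$ is an algebra, the series \eqref{eq:dyson} converges normally in $X^{2n+3}$ for small $\|u\|_{H^n}$. Analyticity follows.
\end{proof}

The quadratic dipolar term only depends on a weak norm of the control. Estimates of this kind underlie the obstructions of \cite{Cor,BM}; here they will serve to regularize dark pulses.

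\begin{lemma}\label{lem:weak}
For $F\in H^1_0(J,\R)$, we have $\|(q_k(F',F'))_k\|_{\ell^2}\leq C_J\|F\|_{L^2}^2$.
\end{lemma}

\begin{proof}
The commutator $\ii[A,W_1]=-\ii(2W_1'\partial_x+W_1'')$ is bounded from $X^1=H^1_0$ to $L^2$. So the derivative $\dot W_1(t)$ of $t\mapsto W_1(t)$ exists strongly from $X^1$ to $L^2$ and is bounded uniformly in $t$. An integration by parts gives
$$
\int_{-\infty}^tF'(s)W_1(s)\phi_1\dd s=F(t)W_1(t)\phi_1-\Phi(t),\qquad\Phi(t)=\ii A\int_{-\infty}^tF(s)W_1(s)\phi_1\dd s .
$$
By \eqref{eq:smoothing}, $\|\Phi(t)\|_1\leq C_J\|F\|_{L^2}$. Moreover $\|\dot\Phi(t)\|_{L^2}\leq C|F(t)|$, since $W_1\phi_1\in D(A)$. A second integration by parts gives
$$
-D_{11}(F',F')=-\frac\ii2\int F^2(t)\,e^{\ii tA}A(W_1^2\phi_1)\dd t+\int F(t)\big(\dot W_1(t)\Phi(t)+W_1(t)\dot\Phi(t)\big)\dd t .
$$
Each term is bounded in $L^2(0,1)$ by $C_J\|F\|_{L^2}^2$.
\end{proof}

\subsection{Obstructions in short time}\label{sec:obstructions}

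Let $(v_l)$ be a bounded sequence in $L^2((0,T),\R)$. Along a subsequence, $v_l$ converges weakly to some $u$, and $v_l^2$ converges weakly to a measure on $[0,T]$. By weak lower semicontinuity, this measure is $u^2+w$ with $w\geq0$. The form $q_k$ has a bounded kernel, and $v_l\otimes v_l$ converges weakly to $u\otimes u$. Hence, for every $k$,
\begin{equation}\label{eq:compact}
\hat v_l(\lambda_k)\to\hat u(\lambda_k),\qquad Q_k(v_l)\to Q_k(u)+c_k\hat w(\lambda_k).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main} (items 2 and 3)]
For item 2, fix a nonzero $\chi\geq0$ in $C_c^\infty(0,T)$ and set
$$
\xi=\ii\sum_{k\in\K}e^{-\ii\lambda_kT}c_k\hat\chi(\lambda_k)\phi_k .
$$
Let $(u_l)$ be as in the statement. Then $Z_k(u_l)/\varepsilon_l$ tends to $-c_k\hat\chi(\lambda_k)$ if $k\in\K$, and to $0$ otherwise. Suppose that $v_l=u_l/\sqrt{\varepsilon_l}$ has a subsequence bounded in $L^2$. By \eqref{eq:expansion} and \eqref{eq:compact}, a limit $(u,w)$ satisfies $b_k\hat u(\lambda_k)=0$ for all $k$, and
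$$
Q_k(u)+c_k\hat w(\lambda_k)=-c_k\hat\chi(\lambda_k)\qquad\text{for }k\in\K.
$$
So $(u,w+\chi)$ is a strict dark pulse of duration $T$. This contradicts $T<T_*$.

If the inequality of item 3 fails for all $N,\eta,C$, there are controls $u_l\neq0$ with $\|u_l\|_{L^2}\to0$ and $Z_k(u_l)=o(\|u_l\|_{L^2}^2)$ for every $k$. Apply \eqref{eq:compact} to $v_l=u_l/\|u_l\|_{L^2}$. The limit $(u,w)$ satisfies \eqref{eq:dark}, and $u^2+w$ has mass one. This contradicts $T<T_0$.

Finally, consider controls with $\|u\|_{L^2}<\eta$ that approach one of the listed states. They satisfy $Z_k(u)\to0$ for $k\leq N$, so they tend to $0$ in $L^2$. The final states then tend to $\phi_1$, which is a contradiction.
\end{proof}

\subsection{The range of the quadratic term}\label{sec:density}

We assign to the polarizability the forbidden levels, and also the high levels on which the dipole is too weak. Given an integer $N$, set
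$$
\Pp=\K\cup\{k>N\mid|b_k|<|c_k|\}.
$$
By Assumption~\ref{ass:2}, $k^3|c_k|$ is bounded below on $\Pp$, uniformly in $N$. Also $k^3|b_k|$ is bounded below for $k\geq2$ outside $\Pp$. Define
$$
\Nn(J)=\{u\in H^n_0(J,\R)\mid D_1(u)=0\},\qquad\Q(u)=(Q_k(u)/c_k)_{k\in\Pp},
$$
and let $\M_\Pp f$ be the restriction of $\M f$ to $\Pp$. By Lemma~\ref{lem:smoothing}, $\Q$ is a continuous quadratic map from $H^n_0(J)$ to $\ell^2_n(\Pp)$.

\begin{lemma}\label{lem:relax}
Let $N$ be arbitrary. Let $u\in\Nn(J)\cap C_c^\infty(J)$, and let $w\geq0$ be an $H^n$ function with compact support in $J$. Then $\Q(u)+\M_\Pp w$ belongs to the closure of $\Q(\Nn(J))$ in $\ell^2_n(\Pp)$.
\end{lemma}

\begin{proof}
By mollification, we may assume that $w$ is smooth. If $\chi\in C_c^\infty(J)$ equals $1$ on the support of $w$, then $w+\varepsilon\chi^2=(\chi\sqrt{w+\varepsilon})^2$. So we may also assume that $w=a^2$ with $a\in C_c^\infty(J)$.

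There are $O(R^{1/2})$ eigenvalues below $R$. Hence there are arbitrarily large $\nu$ such that both $\nu$ and $2\nu$ are at distance at least $\nu^{1/4}$ from the spectrum of $A$. We only use such $\nu$. They satisfy, for all $k$,
\begin{equation}\label{eq:far}
|\lambda_k-\sigma|\geq C^{-1}(\lambda_k+\nu)^{1/4}\qquad\text{for }\sigma\in\{\pm\nu,\pm2\nu\}.
\end{equation}
For fixed $f,g\in C_c^\infty(J)$, repeated use of \eqref{eq:leibniz} gives, for every $p$ and uniformly in $\alpha,\beta\in\R$,
\begin{equation}\label{eq:localized}
|q_k(fe^{-\ii\alpha t},ge^{-\ii\beta t})|\leq C_p(1+|\lambda_k-\alpha-\beta|)^{-p}.
\end{equation}

Let $a_\nu=\sqrt2\,a\cos\nu t$, so that $(u+a_\nu)^2=u^2+w+2ua_\nu+w\cos2\nu t$. Expand $Q_k(u+a_\nu)$ according to the total carrier frequency $\alpha+\beta$.

By \eqref{eq:far}, \eqref{eq:localized} and the decay of the Fourier transforms of $ua$ and $w$, the terms with total frequency $\pm\nu$ or $\pm2\nu$ are $O(\nu^{-p}k^{-p})$ for every $p$.

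Besides $Q_k(u)+c_k\hat w(\lambda_k)$, the remaining terms are $\frac12q_k(ae^{\pm\ii\nu t},ae^{\mp\ii\nu t})$. By \eqref{eq:localized}, they are $O(k^{-p})$ uniformly in $\nu$. For each $k$, they tend to $0$ by the Riemann--Lebesgue lemma applied to the inner integral of $D_{11}$. Therefore
$$
\Q(u+a_\nu)\to\Q(u)+\M_\Pp w\qquad\text{in }\ell^2_n(\Pp).
$$

Finally, $y_\nu=S_J\M a_\nu$ is $O(\nu^{-p})$ in $H^n$ for every $p$, by \eqref{eq:far}. Since $\|u+a_\nu\|_{H^n}=O(\nu^n)$, the sequence $\Q(u+a_\nu-y_\nu)$ has the same limit. The control $u+a_\nu-y_\nu$ belongs to $\Nn(J)$.
\end{proof}

A dark pulse has no regularity, and mollification does not preserve the quadratic equations \eqref{eq:dark}. The defect has to be absorbed by $w$ without destroying its sign. For this purpose we show that it is small in $\ell^1$.

\begin{proposition}\label{pro:dense}
If $|J|>T_*$, there exists $N$ such that $\Q(\Nn(J))$ is dense in $\ell^2_n(\Pp)$.
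\end{proposition}

\begin{proof}
Let $(u,w)$ be a strict dark pulse with compact support in $J$. Let $\rho$ be a smooth probability density supported in $[-1,1]$. For small $h>0$, set $\rho_h=h^{-1}\rho(\cdot/h)$ and
$$
u_h=\rho_h*u,\qquad w_h=\rho_h*(u^2+w)-u_h^2 .
$$
Both functions belong to $C_c^\infty(J)$, and $u_h\in\Nn(J)$. By Jensen's inequality, $w_h\geq\rho_h*w\geq0$. By strictness, there exist $\varepsilon>0$ and an open interval $I$, with $\bar I\subset J$, such that $w_h\geq\varepsilon$ on $I$ for all small $h$.

For $k\geq2$, consider the defect $e_k=Q_k(u_h)+c_k\hat w_h(\lambda_k)$. For fixed $h$ it decays faster than any power of $k$, by \eqref{eq:leibniz}. Let $u^\sigma=u(\cdot-\sigma)$. For $k\in\K$, equations \eqref{eq:dark} and \eqref{eq:shift} give
\begin{align}
e_k&=q_k(u_h,u_h)-\hat\rho_h(\lambda_k)q_k(u,u)\label{eq:defect1}\\
&=-\frac12\iint\rho_h(\sigma)\rho_h(\sigma')\,q_k(u^\sigma-u^{\sigma'},u^\sigma-u^{\sigma'})\dd\sigma\dd\sigma' .\label{eq:defect2}
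\end{align}
The second line is a commutator identity of the type used in \cite{CET}. The function $u^\sigma-u^{\sigma'}$ is the derivative of some $F\in H^1_0(J)$ with $\|F\|_{L^2}\leq2h\|u\|_{L^2}$. So \eqref{eq:defect2} and Lemma~\ref{lem:weak} give
$$
\|e\|_{\ell^2(\K)}\leq Ch^2 .
$$
On the other hand, $\|u_h^{(l)}\|_{L^2}\leq C_lh^{-l}$. So \eqref{eq:defect1} and \eqref{eq:leibniz} give $|e_k|\leq C_p(h\lambda_k)^{-p}$ for $k\in\K$ and every $p$. Splitting the sum at $k=h^{-5/9}$ and taking $p=21$, we obtain
$$
\sum_{k\in\K}\Big|\frac{e_k}{c_k}\Big|\leq Ch^2\big(h^{-5/9}\big)^{7/2}+C\sum_{k>h^{-5/9}}k^3(hk^2)^{-21}\leq Ch^{1/18}+Ch^{1/9}.
$$

Let $C_I$ be the constant in item 3 of Lemma~\ref{lem:moment}. Fix first $h$ small, and then $N$ large, so that $z=(e_k/c_k)_{k\in\Pp}$ satisfies $C_I\|z\|_{\ell^1}<\varepsilon/2$. For every small $y\in\ell^2_n(\Pp)$, the function $w_y=w_h+S_I(y-z)$ is nonnegative, and
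$$
\Q(u_h)+\M_\Pp w_y=y .
$$
By Lemma~\ref{lem:relax}, the closure of $\Q(\Nn(J))$ contains a neighborhood of $0$. Since it is a cone, it is the whole space.
\end{proof}

\subsection{Regular pulses of short duration}\label{sec:regular}

On a short interval, the term $\widehat{u^2}$ dominates the quadratic dipolar term, up to a compact operator. This is the reason for the next result.

\begin{proposition}\label{pro:regular}
For every $N$ and every $J$, there exists $r\in\Nn(J)$ such that the differential $\mathrm d\Q(r)$ maps $\Nn(J)$ onto $\ell^2_n(\Pp)$.
\end{proposition}

\begin{proof}
\emph{Step 1: finite codimension.} Write $J=(t_0,t_1)$. Fix real functions $r_0,\chi_0\in C_c^\infty(0,1)$ with $\int\chi_0=0$ and $2\int r_0\chi_0=1$. For small $h$, let
$$
I=(t_0,t_0+h),\qquad r_1(t)=r_0\Big(\frac{t-t_0}h\Big),\qquad\chi(t)=\frac1h\chi_0\Big(\frac{t-t_0}h\Big).
$$
For $z\in\ell^2_n(\Pp)$,
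$$
\mathrm d\Q(r_1)R_\chi z=\M_\Pp R_{2r_1\chi}z+Bz,\qquad(Bz)_k=\frac{q_k(r_1,R_\chi z)+q_k(R_\chi z,r_1)}{c_k}.
$$
By item 2 of Lemma~\ref{lem:moment}, the first term is the identity plus a compact operator.

To estimate $B$, expand $\lambda_k^n(Bz)_k$ by means of \eqref{eq:leibniz}. The terms in which a derivative falls on $r_1$ or on $\chi$ are bounded from $\ell^2_{n-1}$ to $\ell^2$. Hence they are compact from $\ell^2_n$ to $\ell^2$. The remaining term is $\ii^n(B\tilde z)_k$, where $\tilde z_l=(-\ii\lambda_l)^nz_l$. By \eqref{eq:smoothing} and item 1 of Lemma~\ref{lem:moment},
$$
\|B\tilde z\|_{\ell^2}\leq C\kappa_I^3\|r_1\|_{L^2}\|\chi\|_{L^\infty}\|\tilde z\|_{\ell^2}\leq Ch^{3/4}h^{1/2}h^{-1}\|z\|_{\ell^2_n}=Ch^{1/4}\|z\|_{\ell^2_n},
$$
with $C$ independent of $h$. Fix $h$ with $Ch^{1/4}<1$ and $2h<|J|$. Then $\mathrm d\Q(r_1)R_\chi$ is a Fredholm operator on $\ell^2_n(\Pp)$.

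Since $\hat\chi(0)=0$, the operator $\M R_\chi$ is compact. Therefore $R_\chi-S_I\M R_\chi$ is a compact perturbation of $R_\chi$, and it takes its values in $\Nn(I)$. It follows that $\mathrm d\Q(r_1)\Nn(I)$ is closed and has finite codimension.

Let $I'=(t_0+h,t_0+2h)$ and $r=r_1-S_{I'}\M r_1$. Then $r\in\Nn((t_0,t_0+2h))$. By \eqref{eq:additive}, $\mathrm d\Q(r)$ and $\mathrm d\Q(r_1)$ agree on $\Nn(I)$.

\emph{Step 2: removing the codimension.} Suppose that $t'<t_1$, that $r\in\Nn((t_0,t'))$, and that $E=\mathrm d\Q(r)\Nn((t_0,t'))$ is a proper closed subspace of finite codimension. Choose $t''\in(t',t_1)$ and set $J'=(t',t'')$.

By Lemma~\ref{lem:relax}, the closure of $\Q(\Nn(J'))$ contains $\M_\Pp w$ for every $w\geq0$ in $C_c^\infty(J')$. These vectors span a dense subspace, by item 3 of Lemma~\ref{lem:moment}. Hence there exists $g\in\Nn(J')$ with $\Q(g)\notin E$.

By \eqref{eq:additive}, $\mathrm d\Q(r+g)$ agrees with $\mathrm d\Q(r)$ on $\Nn((t_0,t'))$, and $\mathrm d\Q(r+g)g=2\Q(g)$. Replacing $(r,t')$ with $(r+g,t'')$ thus lowers the codimension. After finitely many steps it is zero.
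\end{proof}

\subsection{Exact controllability in higher norms}\label{sec:exact}

\begin{proof}[Proof of Theorem~\ref{th:main} (item 1)]
Choose $T_1\in(T_*,T)$, and set $J_1=(0,T_1)$ and $J_2=(T_1,T)$. Let $N$ be given by Proposition~\ref{pro:dense} for $J_1$, and let $r$ be given by Proposition~\ref{pro:regular} for $J_2$.

The restriction of $\Q$ to $\Nn(J_2)$ is a submersion on an open neighborhood $O$ of $r$. So $\Q(O)$ is open. By density, there exist $u_1\in\Nn(J_1)$ and $u_2\in O$ with $\Q(u_1)=-\Q(u_2)$. By \eqref{eq:additive}, the control $u_*=u_1+u_2$ satisfies
\begin{equation}\label{eq:regularzero}
u_*\in\Nn((0,T)),\qquad\Q(u_*)=0,\qquad\mathrm d\Q(u_*)\Nn((0,T))=\ell^2_n(\Pp).
\end{equation}

Let $\mathcal U$ be the closed subspace of $H^n_0((0,T),\R)$ defined by $b_k\hat u(\lambda_k)=0$ for all $k\in\Pp$. For $u\in\mathcal U$ and small $\varepsilon\neq0$, define
$$
\mathcal F_k(\varepsilon,u)=\frac{Z_k(\varepsilon u)}{\varepsilon b_k}\quad(k\notin\Pp),\qquad\mathcal F_k(\varepsilon,u)=\frac{Z_k(\varepsilon u)}{\varepsilon^2c_k}\quad(k\in\Pp).
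$$
For $k\in\Pp$, the linear term of $Z_k$ vanishes on $\mathcal U$. By Lemma~\ref{lem:smoothing}, $\mathcal F$ therefore extends to an analytic map from a neighborhood of $(0,u_*)$ in $\R\times\mathcal U$ to $\ell^2_n$, with
$$
\mathcal F(0,u)=\big((\hat u(\lambda_k))_{k\notin\Pp},\ \Q(u)\big).
$$
The first block is linear, is onto by Lemma~\ref{lem:moment}, and has kernel $\Nn((0,T))$. By \eqref{eq:regularzero}, $\mathcal F(0,u_*)=0$ and $\partial_u\mathcal F(0,u_*)$ is onto. The implicit function theorem gives $\varepsilon_0\in(0,1)$ such that the equation $\mathcal F(\varepsilon,u)=y$ has a solution with $\|u-u_*\|_{H^n}\leq1$, whenever $|\varepsilon|<\varepsilon_0$ and $\|y\|_{\ell^2_n}<\varepsilon_0$.

Let $\psi_1\neq\phi_1$ be close to $\phi_1$, and set $z_k=\ii e^{\ii\lambda_kT}\langle\phi_k,\psi_1\rangle/\langle\phi_1,\psi_1\rangle$. The equations $Z_k(\varepsilon u)=z_k$ read $\mathcal F(\varepsilon,u)=y$, with
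$$
\|y\|_{\ell^2_n}\leq C\varepsilon^{-2}\|\psi_1-\phi_1\|_{2n+3}.
$$
They can be solved with $\varepsilon^2=2C\|\psi_1-\phi_1\|_{2n+3}/\varepsilon_0$, provided that $\eta$ is small. The unit vectors $\Upsilon_T^{\varepsilon u}\phi_1$ and $\psi_1$ are then proportional, and $\|\varepsilon u\|_{H^n}\leq\varepsilon(1+\|u_*\|_{H^n})$.
\end{proof}

\begin{remark}
Item 1 of Theorem~\ref{th:main} still holds, with the same $T_*$, if finitely many terms $u^jW_j$ with $j\geq3$ and real $W_j\in H^3(0,1)$ are added to \eqref{eq:main}. Indeed, the proof of Lemma~\ref{lem:smoothing} is unchanged, and these terms do not contribute at degrees one and two.
\end{remark}

\subsection{Estimates of the minimal time}\label{sec:value}

\begin{proof}[Proof of Theorem~\ref{th:value}]
If $T>\tau_\K$, Lemma~\ref{lem:tau} gives a strict dark pulse $(0,w)$ of duration $T$. Hence $T_0\leq T_*\leq\tau_\K$. Together with \eqref{eq:tau}, this proves the upper bounds in \eqref{eq:bounds} and settles the case $\K=\emptyset$.

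Let $(u,w)$ be a dark pulse supported in $[-T/2,T/2]$. Replacing it with $(su,s^2w)$ for some $s>0$, we may assume that $\mu=u^2+w$ is a probability measure. For $k\in\K$,
\begin{equation}\label{eq:almost}
|c_k|\,|\hat\mu(\lambda_k)|=|q_k(u,u)|\leq\tfrac12\|W_1\|_{L^\infty}^2\|u\|_{L^1}^2\leq\tfrac T2\|W_1\|_{L^\infty}^2 .
\end{equation}
If $T\leq\pi/\lambda_k$, then $|\hat\mu(\lambda_k)|\geq\cos(\lambda_kT/2)\geq1-\lambda_kT/\pi$. The bound $|\hat\mu(\lambda_k)|\geq1-\lambda_kT/\pi$ is trivial for larger $T$. This gives the lower bound in \eqref{eq:bounds}.

If $W_1=0$, all excited levels are forbidden, and \eqref{eq:almost} shows that $T\geq\tau_\K$. This proves item 1.

For item 2, suppose that dark pulses of duration $T$ exist for a sequence of values of $\gamma$ tending to infinity. Apply \eqref{eq:almost} with $\gamma c_k$ in place of $c_k$. Any weak limit of the associated measures is a probability measure whose Fourier transform vanishes at $\lambda_k$ for all $k\in\K$. Hence $T\geq\tau_\K$.

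For item 3, we claim that
\begin{equation}\label{eq:monotone}
T_*(\gamma)\leq T_0(\gamma')\qquad\text{whenever }0<\gamma<\gamma' .
\end{equation}
Let $(u,w)$ be a dark pulse on $[0,T]$ for $\gamma'$. If $u=0$, then $T\geq\tau_\K\geq T_*(\gamma)$. Otherwise, set
$$
w'=\frac{\gamma'}{\gamma}w+\Big(\frac{\gamma'}{\gamma}-1\Big)u^2 .
$$
The pair $(u,w')$ is dark for $\gamma$, and $w'$ dominates a positive multiple of $\mathbf 1_E$ for some set $E\subset[0,T]$ of positive measure. The finitely many functions $\cos\lambda_kt$ and $\sin\lambda_kt$, $k\in\K$, are linearly independent on $E$. So they have a real linear combination $P$ such that $P\mathbf 1_E$ and $\mathbf 1_{[0,T]}$ have the same Fourier transform at $\lambda_k$ for all $k\in\K$. For small $\varepsilon>0$, the pair
$$
\big(u,\ w'-\varepsilon P\mathbf 1_E+\varepsilon\mathbf 1_{[0,T]}\big)
$$
is a strict dark pulse for $\gamma$. This proves \eqref{eq:monotone}. Since $T_0\leq T_*$, the function $\gamma\mapsto T_0(\gamma)$ is nondecreasing, and it equals $T_*(\gamma)$ at each of its points of continuity.
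\end{proof}

\section{EXAMPLES}\label{sec:examples}

We consider the square well. With our normalization, $V=-\pi^2$, $\phi_k=\sqrt2\sin k\pi x$ and $\lambda_k=\pi^2(k^2-1)$. For $k\geq2$, a direct computation gives
$$
\langle\phi_k,x\phi_1\rangle=-\frac{1+(-1)^k}{2}\,m_k,\qquad\langle\phi_k,x^2\phi_1\rangle=(-1)^{k-1}m_k,\qquad m_k=\frac{8k}{\pi^2(k^2-1)^2}.
$$

\subsection{Infinitely many forbidden levels}

Let $W_1=x-\frac12$ and $W_2=\gamma(x-\frac12)^2$. For $\gamma=0$, this is the system of \cite{Bea,Cor}. All odd levels $k\geq3$ are forbidden. We have $b_k=-m_k$ for even $k$, and $c_k=\gamma m_k$ for odd $k\geq3$. Hence Assumption~\ref{ass:2} holds for every $\gamma\neq0$. The sum of $1/(k^2-1)$ over odd $k\geq3$ equals $1/4$. So \eqref{eq:bounds}, with $k=3$ in the lower bound, gives
$$
\Big(8\pi+\frac{\pi^2}{3|\gamma|}\Big)^{-1}\leq T_0\leq T_*\leq\frac1{4\pi}.
$$
Thus a polarizability of this form, however small, gives local exact controllability in every $X^{2n+3}$, $n\geq1$, in every time larger than $1/(4\pi)$.

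For $W_1=0$ and $W_2=x^2$, all excited levels are forbidden, and $T_0=T_*$ lies in $[1/(3\pi),3/(4\pi)]$. Lemma~\ref{lem:tau} reduces its computation to finite dimensional convex problems, since
$$
\tau_N\leq T_*\leq\tau_N+\frac1{\pi N}\qquad\text{for every }N\geq2 .
$$

\subsection{A single forbidden level}

When the dipole misses only one level, a large enough polarizability gives a minimal time in closed form.

\begin{proposition}
In the square well, let $(W_1,W_2)$ satisfy Assumption~\ref{ass:2} with $\K=\{K\}$. For all large enough $\gamma$, the system with couplings $(W_1,\gamma W_2)$ satisfies
$$
T_0=T_*=\frac{\pi}{\lambda_K}=\frac1{\pi(K^2-1)} .
$$
\end{proposition}

\begin{proof}
Let $T_1=\pi/\lambda_K$. By \eqref{eq:bounds}, it suffices to exclude a dark pulse $(u,w)$ with compact support in $(0,T_1)$. For such a pulse, set
$$
e=\int\sin(\lambda_Kt)\,(u^2+w)(\mathrm dt)>0 .
$$
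By \eqref{eq:dark}, $\gamma|c_K|e\leq|q_K(u,u)|$. We show that $|q_K(u,u)|\leq Ce$, with $C$ independent of $\gamma$ and of the pulse.

Let $U(t)=\int_0^tu$, and let $\bar U$ be its mean over $(0,T_1)$. Expansion in Legendre polynomials gives
$$
\int_{-1}^1|f-\bar f|^2\leq\frac12\int_{-1}^1(1-s^2)|f'(s)|^2\dd s .
$$
After rescaling, this yields $\|U-\bar U\|_{L^2(0,T_1)}^2\leq Ce$. Integrating by parts in $\hat u(\lambda_{K+1})=0$, we get
$$
(U(T_1)-\bar U)e^{\ii\lambda_{K+1}T_1}+\bar U=O(\sqrt e).
$$
The ratio $\lambda_{K+1}/\lambda_K$ equals $8/3$ if $K=2$, and lies in $(1,2)$ if $K\geq3$. So $e^{\ii\lambda_{K+1}T_1}$ is not real, and both $\bar U$ and $U(T_1)$ are $O(\sqrt e)$.

Fix a real $g\in C_c^\infty(T_1,T_1+1)$ with integral one. Then $u-U(T_1)g=F'$, where $F\in H^1_0(0,T_1+1)$ and $\|F\|_{L^2}^2\leq Ce$. By \eqref{eq:additive} and Lemma~\ref{lem:weak},
$$
|q_K(u,u)|=|q_K(F',F')-U(T_1)^2q_K(g,g)|\leq Ce .
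$$
This is a contradiction as soon as $\gamma|c_K|>C$.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

On an interval, and under the coupling condition of Assumption~\ref{ass:2}, the polarizability restores local exact controllability by weak fields, whichever levels the dipole misses. For a field energy proportional to the displacement, the minimal time is the infimum of the durations of strict dark pulses. It depends only on the spectrum when there is no dipole. The same is true of the on--off control of finitely many levels, for which the time stays bounded as the number of levels grows exactly when the dimension is at most two.

\subsection{Future Works}

We have not proved that $T_0=T_*$ in general. When the dipole is nonzero and misses infinitely many levels, our results leave open whether small fields with a superlinear energy cost can give local controllability between these two times. Two other open questions are the endpoint space $X^3$ and, on surfaces, the passage from finitely many levels to the whole state in a time larger than $\lim_N\tau_N$.

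\begin{thebibliography}{99}

\bibitem{LTTS} M.~Lapert, R.~Tehini, G.~Turinici, and D.~Sugny, ``Monotonically convergent optimal control theory of quantum systems with spectral constraints on the control field,'' arXiv:0906.1051, 2009.

\bibitem{CGLT} J.-M.~Coron, A.~Grigoriu, C.~Lefter, and G.~Turinici, ``Quantum control design by Lyapunov trajectory tracking for dipole and polarizability coupling,'' \emph{New J. Phys.}, vol.~11, 2009.

\bibitem{Mor} M.~Morancey, ``Explicit approximate controllability of the Schr\"odinger equation with a polarizability term,'' \emph{Math. Control Signals Systems}, vol.~25, 2013.

\bibitem{BCC} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion, ``Approximate controllability of the Schr\"odinger equation with a polarizability term in higher Sobolev norms,'' arXiv:1406.3846, 2014.

\bibitem{BCC2} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion, ``On the controllability in projections for linear quantum systems,'' arXiv:2404.08290, 2024.

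\bibitem{MN} M.~Morancey and V.~Nersesyan, ``Global exact controllability of 1D Schr\"odinger equations with a polarizability term,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~352, 2014.

\bibitem{BL} K.~Beauchard and C.~Laurent, ``Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control,'' \emph{J. Math. Pures Appl.}, vol.~94, 2010.

\bibitem{Bea} K.~Beauchard, ``Local controllability of a 1-D Schr\"odinger equation,'' \emph{J. Math. Pures Appl.}, vol.~84, 2005.

\bibitem{BM} K.~Beauchard and M.~Morancey, ``Local controllability of 1D Schr\"odinger equations with bilinear control and minimal time,'' \emph{Math. Control Relat. Fields}, vol.~4, 2014.

\bibitem{Cor} J.-M.~Coron, ``On the small-time local controllability of a quantum particle in a moving one-dimensional infinite square potential well,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~342, 2006.

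\bibitem{Bou} M.~Bournissou, ``Small-time local controllability of the bilinear Schr\"odinger equation, despite a quadratic obstruction, thanks to a cubic term,'' arXiv:2203.03955, 2022.

\bibitem{Ghe} T.~Gherdaoui, ``Small-time local controllability of the multi-input bilinear Schr\"odinger equation thanks to a quadratic term,'' arXiv:2407.07446, 2024.

\bibitem{BMar} K.~Beauchard and F.~Marbach, ``Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations,'' \emph{J. Math. Pures Appl.}, vol.~136, 2020.

\bibitem{BP} K.~Beauchard and E.~Pozzoli, ``Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms,'' arXiv:2410.02383, 2024.

\bibitem{Ner} V.~Nersesyan, ``Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls,'' arXiv:2611.29575, 2026.

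\bibitem{CC} J.-M.~Coron and E.~Cr\'epeau, ``Exact boundary controllability of a nonlinear KdV equation with critical lengths,'' \emph{J. Eur. Math. Soc.}, vol.~6, 2004.

\bibitem{AS} A.~A.~Agrachev and Y.~L.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{SY} S.~H.~Saperstone and J.~A.~Yorke, ``Controllability of linear oscillatory systems using positive controls,'' \emph{SIAM J. Control}, vol.~9, 1971.

\bibitem{LTZ} J.~Loh\'eac, E.~Tr\'elat, and E.~Zuazua, ``Nonnegative control of finite-dimensional linear systems,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~38, 2021.

\bibitem{MS} D.~Meshulach and Y.~Silberberg, ``Coherent quantum control of two-photon transitions by a femtosecond laser pulse,'' \emph{Nature}, vol.~396, 1998.

\bibitem{Log} B.~F.~Logan, ``Properties of high-pass signals,'' doctoral thesis, Columbia University, 1965.

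\bibitem{KO} G.~Kozma and F.~Oravecz, ``On the gaps between zeros of trigonometric polynomials,'' \emph{Real Anal. Exchange}, vol.~28, 2002/03.

\bibitem{BeuM} A.~Beurling and P.~Malliavin, ``On Fourier transforms of measures with compact support,'' \emph{Acta Math.}, vol.~107, 1962.

\bibitem{Hor} L.~H\"ormander, ``The spectral function of an elliptic operator,'' \emph{Acta Math.}, vol.~121, 1968.

\bibitem{PT} J.~P\"oschel and E.~Trubowitz, \emph{Inverse Spectral Theory}. Academic Press, 1987.

\bibitem{Har} A.~Haraux, ``S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire,'' \emph{J. Math. Pures Appl.}, vol.~68, 1989.

\bibitem{CET} P.~Constantin, W.~E, and E.~S.~Titi, ``Onsager's conjecture on the energy conservation for solutions of Euler's equation,'' \emph{Comm. Math. Phys.}, vol.~165, 1994.

\end{thebibliography}

\end{document}
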